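# How much can smoothing improve the chain-ladder reserve?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest error with which outstanding liabilities can be estimated in the continuous chain-ladder model for paid data. With $n$ payments and $\beta$-Hölder densities, the local minimax mean squared error is asymptotic to $\sigma^2 n\log n/(2\beta+2)$. The constant $\sigma^2$ comes from the two acute corners of the run-off triangle. Chain-ladder without aggregation has asymptotic variance $\sigma^2n\log n/2$. Aggregation into about $n^{1/4}$ periods halves this variance, and for Lipschitz densities no method does better. Local constant and local linear smoothing reach the same value and in general cannot go below it. Local polynomials of higher degree attain the bound for every $\beta$, but no estimator attains it for two values of $\beta$ at once.

## 1 Introduction

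A run-off triangle summarizes individual payments by accident period and development period. The actuary chooses the length of these periods, and can also dispense with them and smooth the individual data. In either case the main output is one number, the reserve. It is natural to ask how much these choices can improve that number.

The classical analysis of chain-ladder keeps the triangle fixed (Mack, 1993), as do the large exposure asymptotics of Engler and Lindskog (2023). Continuous models for claim counts were developed by Martínez-Miranda et al. (2013), Lee et al. (2015) and Hiabu et al. (2016), whose asymptotic results concern the underlying densities. Hiabu (2017) showed that aggregation causes a bias, so that choosing the period trades bias against variance.

Bischofberger, Hiabu and Isakson (2019), hereafter BHI, extended the continuous model to paid data. They proposed to replace development factors by local polynomial estimators of two cost-weighted densities. They gave pointwise limit theorems for the densities and studied the reserve by simulation.

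In this paper we find the limit law of the reserve in their model, for chain-ladder at every level of aggregation and for local polynomials of every degree. We then prove a matching lower bound for all estimators that use the individual data. The first-order error comes entirely from the newest accidents and the longest delays. Every scale of distance from these two corners contributes equally to the variance, and smoothness determines how many scales can be replaced by extrapolation. For $\beta\ge1$, the best possible variance is $2/(\beta+1)$ times that of suitably aggregated chain-ladder.

For counts, estimating the reserve amounts to estimating the truncation probability in the random truncation model. Root-$n$ theory for that model is due to Woodroofe (1985), Keiding and Gill (1990), He and Yang (1998) and Stute and Wang (2008). The limit theorems for the truncation probability require integrability at both endpoints. This fails for every law in the model studied here, because the densities are positive up to the endpoints.

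Related phenomena are known elsewhere. Chain-ladder is a form of inverse probability weighting (Calcetero-Vanegas et al., 2023), and such weighting has slow rates when the probabilities approach zero (Khan and Tamer, 2010; Mou et al., 2023). Shirota (2026) obtains the order $\log n/n$, without its constant, in a critical case with known probabilities. An exact constant at this rate that depends on smoothness occurs in Wicksell's problem (Groeneboom and Jongbloed, 1995; Golubev and Levit, 1998). Our lower bound borrows from these last works the idea of a truncated $1/x$ perturbation.

Section 2 sets up the model. Sections 3 and 4 treat chain-ladder and local polynomial reserves, Section 5 gives the minimax result, and Section 6 compares the methods. The appendix contains the proofs.

## 2 Mathematical framework

A claim has accident date $U\in[0,1]$, delay $T\in[0,1]$ and a single payment $Z>0$. Today is time 1. We write $X=1-U$ for the age of the accident, so that a claim is observed when $T\le X$. The law $P$ of the untruncated claim $(T,X,Z)$ and the data satisfy the following conditions.

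- **[M1]** The observations $(T_i,X_i,Z_i)$, $i=1,\dots,n$, are independent copies of $(T,X,Z)$ conditioned on $T\le X$.
- **[M2]** $T$ and $X$ have strictly positive continuous densities $f_T$ and $f_X$ on $[0,1]$.
- **[M3]** The law of $Z$ given $(T,X)=(t,x)$ is non-degenerate, is weakly continuous in $(t,x)$, and has a bounded fourth moment.
- **[CLM1]** $T$ and $X$ are independent.
- **[CLM2]** $E[Z\mid T,X]=m_1(T)m_2(X)$ with positive $m_1,m_2$.
- **[S$_\beta$]** The functions $f_T,f_X,m_1,m_2$ belong to the Hölder space $C^\beta[0,1]$, where $\beta>0$.

Here $C^\beta$ consists of the functions whose derivative of order $\lceil\beta\rceil-1$ is Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$. Thus $\beta=1$ means Lipschitz. This is the model of BHI with a moment condition added. The first five conditions are in force throughout.

Let $a\propto m_1f_T$ and $b\propto m_2f_X$ be the cost-weighted probability densities, and put

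$$A(t)=\int_0^ta,\qquad S(x)=\int_x^1b,\qquad Q=\iint_{t\le x}a(t)b(x)\,\mathrm dt\,\mathrm dx,\qquad \theta=\frac{E[Z]}{P(T\le X)} .$$

If $f$ denotes the density of the observed pair $(T_1,X_1)$, then $m_1m_2f=\theta ab$ on the triangle $t\le x$. The expected ultimate amount is $n\theta$, and the reserve as defined by BHI is

$$r_n=(Q^{-1}-1)\sum_{i=1}^nZ_i .$$

We identify a reserve estimator $\hat r$ with $\hat\theta=n^{-1}(\hat r+\sum_iZ_i)$. Since $E[Z_1]=\theta Q$,

$$\hat r-r_n=n(\hat\theta-\theta)-Q^{-1}\sum_{i=1}^n(Z_i-E[Z_1]).\tag{1}$$

The last term is $O_p(n^{1/2})$ and will be negligible.

Let $v(t,x)=E[Z^2\mid T=t,X=x]f(t,x)$. The constant that governs all our results is

$$\sigma^2=\frac{v(0,0)}{a(0)^2}+\frac{v(1,1)}{b(1)^2}.$$

For $\delta>0$ define

$$\psi_\delta(t,x)=\frac{I(x>\delta)}{a(0)\,x}+\frac{I(1-t>\delta)}{b(1)(1-t)},\qquad \Lambda_n(\delta)=\sum_{i=1}^n\big\{Z_i\psi_\delta(T_i,X_i)-E[Z_1\psi_\delta(T_1,X_1)]\big\}.$$

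Let $\mathcal N_\beta(P,\eta)$ be the set of laws that satisfy the assumptions and are close to $P$ in the following sense. Their functions $f_T,f_X,m_1,m_2$ are within $\eta$ of those of $P$ in $C^\beta$, and their second and fourth conditional moments of $Z$ are uniformly within $\eta$ of those of $P$.

A statement holds *locally uniformly* if it remains true when the $n$-th sample comes from any $P_n\in\mathcal N_\beta(P,\eta_n)$ with $\eta_n\to0$. In that case $\theta$, $r_n$ and expectations refer to $P_n$, while $\sigma^2$ and $\psi_\delta$ refer to $P$.

**Proposition 2.1.** *Assume [S$_\beta$]. If $\delta\to0$ and $\delta\ge n^{-1/2}$, then, locally uniformly,*

$$\{n\log(1/\delta)\}^{-1/2}\Lambda_n(\delta)\to N(0,\sigma^2)$$

*in distribution. The finite-dimensional distributions of $(n\log n)^{-1/2}\Lambda_n(n^{-\gamma})$, $0<\gamma\le1/2$, converge to those of $\sigma$ times a standard Brownian motion in $\gamma$.*

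**Proof.** Given in Appendix A.1.

**Remark 1** (Actual payments). Suppose that claims are drawn until $n$ of them fall in the triangle. The amount actually outstanding is then a sum of $n$ independent geometric sums, each with mean $\theta(1-Q)$. It differs from $r_n$ by $O(n^{1/2})$ in $L^2$, so our results also hold for prediction errors.

**Remark 2** (Claim sizes). The constant $\sigma^2$ involves the conditional second moment of $Z$, whereas the pointwise variances displayed in BHI involve its squared conditional mean. We do not use their limit theorems.

## 3 Chain-ladder reserves

Divide time into $m$ calendar periods of length $h=1/m$. Claim $i$ belongs to accident period $k_i=\lceil X_i/h\rceil$, counted backwards from today, and to development period

$$j_i=k_i-\lceil (X_i-T_i)/h\rceil+1 .$$

The cells are the usual parallelograms. The scaled cumulative payments and the development factors are

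$$C_{k,j}=\frac1n\sum_{i=1}^nZ_iI(k_i=k,\ j_i\le j),\qquad \hat\lambda_j=\frac{\sum_{k\ge j}C_{k,j}}{\sum_{k\ge j}C_{k,j-1}}\quad(j=2,\dots,m).$$

A factor with zero denominator is set to one. The chain-ladder reserve $\hat r^{CL}_h$ is given by

$$\hat\theta^{CL}_h=\hat\lambda_m^{1/2}\sum_{k=1}^mC_{k,k}\prod_{j>k}\hat\lambda_j .$$

The tail factor $\hat\lambda_m^{1/2}$ accounts for the half period by which, on average, the oldest row falls short of full development.

**Proposition 3.1.** *Assume [S$_\beta$] with $\beta\le1$. Let $h\to0$ at any rate, and put $\delta=\max(h,n^{-1/2})$. Then, locally uniformly,*

$$\hat r^{CL}_h-r_n=n\theta B^{CL}_h+\Lambda_n(\delta)+o_p\big(\{n\log(1/\delta)\}^{1/2}\big),$$

*where $B_h^{CL}$ is deterministic and $O\{h^{\beta+1}\log(1/h)\}$. If $P$ is fixed and $b$ is continuously differentiable, then*

$$B^{CL}_h=\{\kappa_{CL}+o(1)\}\,h^2\log(1/h),\qquad \kappa_{CL}=\tfrac1{12}\big[b'(0)-b(0)\{b(1)-b(0)\}\big].$$

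**Proof.** Given in Appendix A.2.

Refining the triangle thus increases the variance until there are about $n^{1/2}$ periods, and has no first-order effect after that.

For a given sample, $\hat r_h^{CL}$ is almost surely constant for all small $h$, because it then depends only on the payments and on the ordering of the $T_i$ and $X_i$. We call this value *unaggregated chain-ladder*. Letting $h$ decrease fast enough shows that its asymptotic variance is $\sigma^2n\log n/2$. For $\beta=1$, the choice $m=\lceil n^{1/4}\log n\rceil$ has negligible bias and asymptotic variance $\sigma^2n\log n/4$.

**Remark 3** (Bias). The constant $\kappa_{CL}$ does not involve the delay distribution, and it can have either sign. Omitting the tail factor adds a bias of leading order $-n\theta a(1)h/2$, which removes the gain from aggregation.

## 4 Local polynomial reserves

We recall the estimator of BHI. Let $K$ be a continuous symmetric probability density that is positive on $(-1,1)$ and zero elsewhere. Put $K_h=K(\cdot/h)/h$, $\mu_2=\int z^2K(z)\,\mathrm dz$ and $\pi(z)=(1,z,\dots,z^p)^\top$.

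Let $N$ be the measure with mass $Z_i/n$ at each $X_i$. The cost-weighted exposure and product-limit estimator are

$$Y(s)=\frac1n\sum_{i=1}^nZ_iI(T_i<s\le X_i),\qquad \hat S(s)=\prod_{X_i\le s}\Big\{1-\frac{Z_i}{nY(X_i)}\Big\}.$$

Their least squares criterion of degree $p$ has the solution

$$\hat b(x)=\pi(0)^\top\hat\Gamma(x)^{-1}\int K_h(s-x)\,\pi\Big(\frac{s-x}h\Big)\hat S(s)\,N(\mathrm ds),\qquad \hat\Gamma(x)=\int K(z)\pi(z)\pi(z)^\top Y(x+hz)\,\mathrm dz .$$

The estimator $\hat a(t)$ is obtained by applying this formula to the reflected data $(1-X_i,1-T_i,Z_i)$ and evaluating at $1-t$. The reserve estimate is

$$\hat r^{\,p}_h=(\hat Q^{-1}-1)\sum_{i=1}^nZ_i,\qquad \hat Q=\frac{\iint_{t\le x}\hat a(t)\hat b(x)\,\mathrm dt\,\mathrm dx}{\int_0^1\hat a\int_0^1\hat b},$$

and is set to zero when undefined. Let $p^*$ be the smallest odd integer with $p^*\ge p$, and put $\varphi_a=1-S/Q$ and $\varphi_b=1-A/Q$.

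**Proposition 4.1.** *Assume [S$_\beta$] with $\beta\le p^*$. Let $h\to0$ and $h\ge n^{-1/2}$. Then, locally uniformly,*

$$\hat r^{\,p}_h-r_n=n\theta B^p_h+\Lambda_n(h)+o_p\big(\{n\log(1/h)\}^{1/2}\big),\qquad B_h^p=O_p\{h^{\beta+1}\log(1/h)\}.$$

*If $P$ is fixed, $\beta=1$, and $a,b$ are twice continuously differentiable, then*

$$B^0_h=\{\kappa_0+o_p(1)\}h^2\log(1/h),\qquad B^1_h=\{\kappa_1+o_p(1)\}h^2,$$

*where*

$$\kappa_0=-\mu_2\big[\varphi_aa'+\varphi_bb'\big]_0^1,\qquad \kappa_1=\frac{\mu_2}2\int_0^1(\varphi_aa''+\varphi_bb'').$$

**Proof.** Given in Appendix A.3.

The random term is the same as in Proposition 3.1. To first order, smoothing with bandwidth $h$ and aggregating into periods of length $h$ differ only in their bias.

**Corollary 4.2.** *Assume [S$_1$], and let $a,b$ be twice continuously differentiable. Let $\hat r$ be chain-ladder, the local constant reserve or the local linear reserve. Let $h\to0$ be deterministic, with $h\ge n^{-1/2}$ in the last two cases. If the corresponding constant $\kappa$ is non-zero, every weak limit of $(\hat r-r_n)/(n\log n)^{1/2}$ is normal with variance at least $\sigma^2/4$.*

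**Proof.** Tightness forces $h^2=O\{(\log n/n)^{1/2}\}$. Hence $\liminf\log(1/\delta)/\log n\ge1/4$ for $\delta=\max(h,n^{-1/2})$. Pass to a subsequence on which this ratio and the normalized bias converge, and apply Proposition 2.1. ∎

In particular, the bandwidth order $n^{-1/5}$, which is optimal for estimating the densities, gives the local linear reserve an error of order $n^{3/5}$ when $\kappa_1\ne0$. Unaggregated chain-ladder has the smaller error $(n\log n)^{1/2}$.

## 5 The smallest possible error

Let $\ell\ge0$ be a continuous even loss function that is non-decreasing on $[0,\infty)$ and satisfies $\ell(z)\le C(1+z^2)$. Let $\xi$ be standard normal. For any estimator based on the individual data, define the local maximal risk

$$\mathcal R_{n,\beta,\eta}(\hat r)=\sup_{P'\in\mathcal N_\beta(P,\eta)}E_{P'}\,\ell\Big(\frac{\hat r-r_n}{\sqrt{n\log n}}\Big).$$

**Proposition 5.1.** *For every $\beta>0$ and every $P$ satisfying [S$_\beta$],*

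$$\lim_{\eta\downarrow0}\liminf_{n\to\infty}\inf_{\hat r}\mathcal R_{n,\beta,\eta}(\hat r)=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\inf_{\hat r}\mathcal R_{n,\beta,\eta}(\hat r)=E\,\ell\Big(\frac{\sigma\xi}{\sqrt{2\beta+2}}\Big).$$

*Let $1/h=\lceil n^{1/(2\beta+2)}\log n\rceil$. For bounded $\ell$, the bound is attained by $\hat r_h^{\,p}$ whenever $p^*\ge\beta$, and by $\hat r^{CL}_h$ whenever $\beta\le1$.*

**Proof.** Given in Appendices A.4 and A.5.

For unbounded losses, including squared error, the bound is approached by clipping these estimators to remove rare extreme values.

The infimum includes estimators that model counts and claim sizes separately. For $\beta\le1$, an aggregated paid triangle therefore contains all the first-order information about the reserve. For larger $\beta$ there is a further gain, but it requires the smoothness to be known.

**Proposition 5.2.** *Let $\ell(z)=z^2$ and $0<\beta<\beta'$, and let $P$ satisfy [S$_{\beta'}$]. If a sequence of estimators satisfies*

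$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathcal R_{n,\beta',\eta}(\hat r)\le\frac{\sigma^2}{2\beta'+2},$$

*then $\mathcal R_{n,\beta,\eta}(\hat r)\to\infty$ for every $\eta>0$.*

**Proof.** Given in Appendix A.6.

An estimator with the optimal constant for one smoothness thus misses even the optimal rate for every lower smoothness. This applies in particular to data-driven choices of the period or bandwidth.

**Remark 4** (Standard errors). Let $\hat\theta$ be consistent and $u=n^{-1/4}$. By Chebyshev's inequality,

$$\hat\sigma^2=\frac{2\hat\theta^2}n\sum_{i=1}^nZ_i^2\Big\{\frac{I(X_i\le u)}{Y(u)^2}+\frac{I(T_i\ge1-u)}{Y(1-u)^2}\Big\}$$

is consistent for $\sigma^2$. Propositions 3.1 and 4.1 then give prediction intervals whenever the bias is negligible.

## 6 Comparison of the methods

Table 1 collects the results for twice continuously differentiable components, as considered by BHI.

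| Method | $h$, up to logarithms | Asymptotic variance, in units of $\sigma^2n\log n$ |
|---|---|---|
| Unaggregated chain-ladder | none | 1/2 |
| Aggregated chain-ladder | $n^{-1/4}$ | 1/4 |
| Local constant or local linear | $n^{-1/4}$ | 1/4 |
| Local quadratic | $n^{-1/6}$ | 1/6 |
| Lower bound for $\beta=2$ | | 1/6 |

*Table 1: Asymptotic variances of the reserve estimators.*

For an example in which Corollary 4.2 applies to all three methods, take $a\equiv1$ and $b(x)=x^2+2/3$. Then $Q=7/12$, and

$$\kappa_{CL}=-1/18,\qquad \kappa_0=10\mu_2/7,\qquad \kappa_1=\mu_2/7 .$$

Replacing $b$ by $4/3-x^2$ gives $\kappa_{CL}=1/9$, so aggregation can bias the reserve in either direction.

These comparisons are asymptotic. The neglected terms can be smaller than the leading variance by only a logarithmic factor, so the table does not rank the methods on a particular portfolio. Densities that vanish or are unbounded at a corner are outside [M2] and are not covered.

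## Appendix A: Proofs

Throughout, $d(s)=\min(s,1-s)$ and $\varepsilon=n^{-3/5}$. The symbols $\lesssim$ and $\asymp$ denote bounds up to constants.

In A.1–A.3 the constants depend only on $K$, $p$, $\beta$, the Hölder norms, positive lower bounds for the four component functions, and the fourth moment bound. Along a sequence $P_n$ as in Section 2, the functions $a,b,v$ converge uniformly. The arguments therefore hold locally uniformly.

### A.1 Proof of Proposition 2.1 and two lemmas

The functions $1/x$, $1/(1-t)$ and $1/\{x(1-t)\}$ are integrable over the triangle. Hence $Z_1\psi_\delta$ has bounded mean, and the two terms of $\psi_\delta$ have a bounded mixed moment. By continuity of $v$,

$$\int_\delta^1\!\int_0^x\frac{v(t,x)}{x^2}\,\mathrm dt\,\mathrm dx\sim v(0,0)\log(1/\delta),$$

and likewise at the other corner. Thus, for $\delta\ge\delta'$,

$$\operatorname{Cov}(Z_1\psi_\delta,Z_1\psi_{\delta'})\sim\sigma^2\log(1/\delta).$$

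Also $E(Z_1\psi_\delta)^4\lesssim\delta^{-2}\le n$, so the Lyapunov ratio is $O\{\log^{-2}(1/\delta)\}$. Both assertions follow. ∎

**Lemma A.1.** *Let $\delta\to0$. Let $\psi_n$ be deterministic functions on the triangle such that:*

*(i) $|\psi_n(t,x)|\lesssim(x+\delta)^{-1}+(1-t+\delta)^{-1}$;*

*(ii) along any sequence of points in the triangle, $x\psi_n\to1/a(0)$ if $x\to0$ and $x/\delta\to\infty$, and $(1-t)\psi_n\to1/b(1)$ if $t\to1$ and $(1-t)/\delta\to\infty$.*

*Then $\sum_i\{Z_i\psi_n(T_i,X_i)-E[Z_1\psi_n]\}=\Lambda_n(\delta)+o_p(\{n\log(1/\delta)\}^{1/2})$.*

**Proof.** The function $\psi_\delta$ also satisfies (i) and (ii). Fix a large $M$, and consider the strips $M\delta\le x\le1/M$ and $M\delta\le1-t\le1/M$.

By (i), their complement contributes $O(\log M)$ to $\iint(\psi_n-\psi_\delta)^2v$. By (ii), the strips contribute at most $c_M\log(1/\delta)$ for large $n$, where $c_M\to0$ as $M\to\infty$. The variance of the difference of the two sums is therefore $o\{n\log(1/\delta)\}$. ∎

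Next put

$$y=E[Y]=\theta AS\asymp d,\qquad \bar N(\mathrm ds)=E[N(\mathrm ds)]=\theta A(s)b(s)\,\mathrm ds .$$

For the aggregated data put $W_k=\sum_{l>k}C_{l,k}$, $w_k=E[W_k]$ and $d_k=d(kh)$, for $1\le k<m$.

**Lemma A.2.** *Each of*

$$\sup_{0<s<1}\frac{|Y(s)-y(s)|}{d(s)^{1/4}},\qquad \max_{k}\frac{|W_k-w_k|}{d_k^{1/4}},\qquad \sup_{0<s<1}d(s)^{3/4}\Big|\int_{1/2}^s\frac{\mathrm d(N-\bar N)}y\Big|$$

*is $O_p(n^{-1/2})$.*

**Proof.** For a VC-subgraph class with envelope $F$, the supremum of the centred sample means has second moment at most $CE[F^2]/n$. Here $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Our classes consist of a fixed function times indicators of intervals or of quadrants in $(T,X)$ or $(j_i,k_i)$. Their indices are therefore bounded. Restrict $d(s)$, or $d_k$, to $(2^{-l-1},2^{-l}]$.

Since $j_i\le k<k_i$ implies $T_i<kh<X_i$, the first two classes have the envelope $ZI(T\le2^{-l}\text{ or }X\ge1-2^{-l})$. Its second moment is $O(2^{-l})$. The third class has the envelope $ZI\{d(X)>2^{-l-1}\}/y(X)$, with second moment $O(2^l)$. After weighting, each block contributes $O(2^{-l/2}/n)$ to the second moment. Sum over $l$. ∎

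In particular, $Y/y\to1$ and $W_k/w_k\to1$ in probability, uniformly where $d\ge\varepsilon$. For the second ratio we use $w_k\asymp d_k$, which follows from (5) below.

### A.2 Proof of Proposition 3.1

**A product formula.** Let $Y_k=\sum_{l\ge k}C_{l,k}$, $y_k=E[Y_k]$ and $k_0=\lceil m/2\rceil$. Define

$$V_k=\begin{cases}Y_k-W_k,&k<k_0,\\ Y_{k+1}-W_k,&k_0\le k<m.\end{cases}$$

These are the totals of row $k$ and of column $k+1$, respectively. Each collects the payments in a region of area at most $hd_k$. Therefore

$$\bar V_k:=E[V_k]\lesssim hd_k,\qquad \operatorname{Var}V_k\lesssim hd_k/n .$$

The regions with $d_k<\varepsilon$ have total area $O(\varepsilon^2)=o(1/n)$. With probability tending to one they are empty, and $W_k\ge w_k/2$ for all other $k$. We work on this event.

We have $Y_{k+1}=\hat\lambda_{k+1}W_k$ whenever $kh\ge\varepsilon$, and $Y_k=W_k+C_{k,k}$. For such $k$, downward induction gives

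$$\sum_{l\ge k}C_{l,l}\prod_{j>l}\hat\lambda_j=Y_k\prod_{j>k}\hat\lambda_j .$$

Rearranging the product yields

$$\log\hat\theta^{CL}_h=\log Y_{k_0}+\sum_{k:\,d_k\ge\varepsilon}\omega_k\log(1+V_k/W_k).\tag{2}$$

Here $\omega_k=1$, except that $\omega_{m-1}=3/2$ because of the tail factor. This is a grouped, cost-weighted form of the representation of He and Yang (1998).

Let $\theta_h$ be the chain-ladder value computed from the expected triangle. It satisfies (2) with all quantities replaced by their expectations and with all $k$ included. The additional terms sum to $O(\varepsilon)$.

**Linearization.** By Lemma A.2, replacing $W_k$ by $w_k$ in (2) costs at most

$$O_p(n^{-1/2})\sum_kV_kd_k^{-7/4}=O_p(n^{-1/2}),$$

since the sum has expectation $\lesssim\sum_khd_k^{-3/4}\lesssim1$. Next,

$$\Big|\log\frac{w_k+V_k}{w_k+\bar V_k}-\frac{V_k-\bar V_k}{w_k+\bar V_k}\Big|\le\frac{(V_k-\bar V_k)^2}{2w_k^2}.$$

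The sum of these bounds over $d_k\ge\varepsilon$ has expectation $O(\log n/n)$.

Three further terms are $O_p(n^{-1/2})$:

- the difference $\log Y_{k_0}-\log y_{k_0}$;
- the extra half of the linear term with $k=m-1$, whose variance is $O(1/n)$;
- the linear terms with $d_k<\delta$, which occur only if $\delta=n^{-1/2}$ and have total $L^1$ norm $O(\delta)$.

Hence

$$\log(\hat\theta^{CL}_h/\theta_h)=\sum_{k:\,d_k\ge\delta}\frac{V_k-\bar V_k}{w_k+\bar V_k}+O_p(n^{-1/2}).\tag{3}$$

Multiplied by $n\theta$, the sum has the form in Lemma A.1, with weight $\theta/(w_k+\bar V_k)\lesssim1/d_k$ on the region of $V_k$.

On row $k$ we have $|x-d_k|\le h$, and on column $k+1$ we have $|1-t-d_k|\le h$. This gives (i). If $d_k\to0$ and $d_k/h\to\infty$, then $w_k+\bar V_k$ is asymptotic to $\theta a(0)d_k$ for rows and to $\theta b(1)d_k$ for columns. This gives (ii). Thus

$$n\theta\log(\hat\theta^{CL}_h/\theta_h)=\Lambda_n(\delta)+o_p\big(\{n\log(1/\delta)\}^{1/2}\big).\tag{4}$$

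**The bias.** The expected triangle is

$$E[C_{k,j}]=\theta\int_0^hb\{(k-1)h+s\}\,A\{(j-1)h+s\}\,\mathrm ds=\theta b_kA_j(1+e_{k,j}).\tag{5}$$

Here $b_k$ is the integral of $b$ over the $k$-th period, and $A_j\asymp jh$ is the average of $A$ over the $j$-th period. The quantity $e_{k,j}$ is $h/(b_kA_j)$ times the covariance of the two factors in the integrand, for $s$ uniform on $[0,h]$. Therefore $|e_{k,j}|\lesssim h^\beta/j$.

Put $S_k=\sum_{l\ge k}b_l$ and $\bar e_k=S_{k+1}^{-1}\sum_{l>k}b_le_{l,k}$. Then

$$\frac{y_k}{w_k}=\frac{S_k}{S_{k+1}}\Big\{1+\frac{b_k}{S_k}\,\frac{e_{k,k}-\bar e_k}{1+\bar e_k}\Big\},\qquad \theta_h=\Big(\frac{y_m}{w_{m-1}}\Big)^{1/2}y_m\prod_{k<m}\frac{y_k}{w_k}.$$

The ratios $S_k/S_{k+1}$ multiply to $1/b_m$. Moreover,

$$A_m=1-\tfrac12a(1)h+O(h^{\beta+1}),\qquad A_{m-1}=1-\tfrac32a(1)h+O(h^{\beta+1}).$$

So the tail factor cancels $A_m$ up to $O(h^{\beta+1})$, and

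$$\log(\theta_h/\theta)=\sum_{k<m}\frac{b_k}{S_k}(e_{k,k}-\bar e_k)\{1+O(h^\beta)\}+O(h^{\beta+1}).\tag{6}$$

Since $b_k/S_k\asymp1/(m-k+1)$, this is $O\{h^{\beta+1}\log(1/h)\}$. Equations (1), (4) and (6) prove the expansion with $B^{CL}_h=\theta_h/\theta-1$.

If $b$ is continuously differentiable, the covariance defining $e_{k,j}$ equals $h^2\{b'(kh)a(jh)+o(1)\}/12$, uniformly in $k$ and $j$. The $k$-th term of (6) is then

$$\frac{h^2b_k}{12A_kS_k}\{g(kh)+o(1)\},\qquad g(x)=a(x)\Big\{\frac{b'(x)}{b(x)}-\frac{b(1)-b(x)}{S(x)}\Big\}.$$

The function $g$ extends continuously to $[0,1]$ with $g(1)=0$. The weights $b_k/(A_kS_k)$ are of order $1/k+1/(m-k+1)$. They are asymptotic to $b(0)/\{a(0)k\}$ when $k\to\infty$ and $kh\to0$. The sum is therefore

$$\Big\{\frac{b(0)g(0)}{12a(0)}+o(1)\Big\}h^2\log(1/h),$$

and the constant is $\kappa_{CL}$. ∎

### A.3 Proof of Proposition 4.1

We analyse $\hat b$. The same results hold for $\hat a$ by reflection. Rescaling either estimator does not change $\hat Q$, so we may divide $\hat b$ by $\hat c=\hat S(1/2)/S(1/2)$.

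**The product-limit estimator.** With probability tending to one, no $X_i$ is below $\varepsilon$. Let $d(s)\ge\varepsilon$. With the integral and sum on the left restricted to the interval between $1/2$ and $s$, Lemma A.2 gives

$$\int\Big|\frac1Y-\frac1y\Big|\,\mathrm dN\le O_p(n^{-1/2})\,d(s)^{-4/5}\int_0^1d^{-19/20}\,\mathrm dN=O_p(n^{-1/2})\,d(s)^{-4/5},$$

$$\sum_i\Big\{\frac{Z_i}{nY(X_i)}\Big\}^2\le O_p(n^{-2})\,d(s)^{-8/5}\sum_{i=1}^nZ_i^2d(X_i)^{-2/5}=O_p(n^{-1})\,d(s)^{-8/5}.$$

Both bounds are uniform in $s$, and $n^{-1/2}\varepsilon^{-4/5}\to0$. Expand the logarithm of $\hat S(s)/\hat S(1/2)$, and use $\bar N(\mathrm ds)/y=(b/S)\,\mathrm ds$ and the third part of Lemma A.2. This gives, uniformly for $d(s)\ge\varepsilon$,

$$|\hat S(s)/\hat c-S(s)|\le O_p(n^{-1/2})\,d(s)^{-4/5}S(s).$$

On $(1-\varepsilon,1]$, monotonicity shows that both $\hat S/\hat c$ and $S$ are $O_p(\varepsilon)$. The $N$-mass of this interval is also $O_p(\varepsilon)$. Since $S\,\mathrm d\bar N=by\,\mathrm ds$ and $y\asymp d$, we obtain

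$$\int_0^1\frac{|\hat S/\hat c-S|}{d+h}\,\mathrm dN=O_p(n^{-1/2}+\varepsilon^2/h)=O_p(n^{-1/2}).\tag{7}$$

**Removing the random weights.** Define $\Gamma$ as $\hat\Gamma$ with $y$ in place of $Y$, where $y=0$ outside $[0,1]$. All eigenvalues of $\Gamma(x)$ are of order $d(x)+h$. For the lower bound, restrict the defining integral to $z\in[1/4,1/2]$ if $x\le1/2$, and to $-z\in[1/4,1/2]$ otherwise. Lemma A.2 and $h\ge n^{-1/2}$ then give

$$\|\hat\Gamma(x)^{-1}-\Gamma(x)^{-1}\|\le O_p(n^{-1/2})\{d(x)+h\}^{-7/4}$$

uniformly in $x$.

Note that $d(x)+h\asymp d(s)+h$ when $|s-x|\le h$. By (7), replacing $\hat S/\hat c$ by $S$ changes $\hat b/\hat c$ by $O_p(n^{-1/2})$ in $L^1[0,1]$. Replacing $\hat\Gamma$ by $\Gamma$ then costs $O_p(n^{-1/2})\int d^{-7/4}S\,\mathrm dN$, which is of the same order. Hence

$$\hat b/\hat c=\bar b+\nu+O_p(n^{-1/2})\quad\text{in }L^1[0,1],\tag{8}$$

where

$$K_x(z)=\pi(0)^\top\Gamma(x)^{-1}\pi(z)K(z)y(x+hz),\qquad \bar b(x)=\int K_x(z)b(x+hz)\,\mathrm dz,$$

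$$\nu(x)=\frac1h\int K_x\Big(\frac{s-x}h\Big)\frac{S(s)}{y(s)}\,(N-\bar N)(\mathrm ds).$$

We have $|K_x(z)|\lesssim y(x+hz)/\{d(x)+h\}\lesssim1$. It follows that $\operatorname{Var}\nu(x)\lesssim[nh\{d(x)+h\}]^{-1}$, and so

$$\|\nu\|_1=O_p\{(nh)^{-1/2}\}.\tag{9}$$

**The integrated bias.** The kernel $K_x$ reproduces polynomials of degree $p$. Since $\beta\le p+1$, we have $|\bar b-b|\lesssim h^\beta$ on $[0,1]$.

Let $K^*$ be the kernel obtained from $K_x$ by replacing $y$ with the constant one on $\mathbb R$. It is even, so it reproduces polynomials of degree $p^*$. For $d(x)\ge2h$, the Lipschitz continuity of $y$ gives $K_x=K^*+O\{h/d(x)\}$. Subtracting the Taylor polynomial of $b$, we find

$$\bar b(x)=\int K^*(z)b(x+hz)\,\mathrm dz+O\{h^{\beta+1}/d(x)\}.$$

For $2h\le u\le1-2h$,

$$\int_{2h}^u\!\int K^*(z)\{b(x+hz)-b(x)\}\,\mathrm dz\,\mathrm dx=-\Big[\int K^*(z)\{S(x+hz)-S(x)\}\,\mathrm dz\Big]_{x=2h}^{u}.$$

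This is $O(h^{\beta+1})$, because $S\in C^{\beta+1}$ and $\lceil\beta\rceil\le p^*$. The two boundary zones also contribute $O(h^{\beta+1})$. Therefore

$$\sup_{0\le u\le1}\Big|\int_0^u(\bar b-b)\Big|\lesssim\omega:=h^{\beta+1}\log(1/h).\tag{10}$$

Integration by parts gives the same order for the integral of $\bar b-b$ against a Lipschitz function.

**The reserve.** Let $\Delta_a$ and $\Delta_b$ be the errors of the two rescaled estimators. Then

$$\hat\theta=\frac1n\sum_iZ_i\cdot\frac{(1+\int\Delta_a)(1+\int\Delta_b)}{Q+\int S\Delta_a+\int A\Delta_b+\iint_{t\le x}\Delta_a(t)\Delta_b(x)}.$$

By (8)–(10), the single integrals are $O_p\{\omega+(nh)^{-1/2}\}$. In the double integral, use (10) for each product that contains a bias term and (9) for the remaining product. This bounds it by

$$O_p\big[\omega\{h^\beta+(nh)^{-1/2}\}+(nh)^{-1}\big].$$

Since $\omega\lesssim h^\beta$ and $(nh)^{-1}\le n^{-1/2}$, we obtain

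$$\log(\hat\theta/\theta)=\int\varphi_a\Delta_a+\int\varphi_b\Delta_b+O_p(\omega h^\beta+n^{-1/2}).\tag{11}$$

Now $n\theta\int\varphi_b\nu$ is the centred sum of the variables $Z_i\psi^b(X_i)$, where

$$\psi^b(s)=\frac1{A(s)}\int\varphi_b(s-hz)K_{s-hz}(z)\,I(0\le s-hz\le1)\,\mathrm dz .$$

The bound on $K_x$ gives $|\psi^b(s)|\lesssim S(s)/\{d(s)+h\}\lesssim1/(s+h)$. If $s\to0$ and $s/h\to\infty$, the integral tends to $\varphi_b(0)\int K^*=1$, so that $s\psi^b(s)\to1/a(0)$.

Adding the reflected weight for $\hat a$, we can apply Lemma A.1 with $\delta=h$. Exponentiating (11) and using (1) proves the expansion, with

$$B_h^p=\Big\{\int\varphi_a(\bar a-a)+\int\varphi_b(\bar b-b)\Big\}\{1+o_p(1)\}+O_p(\omega h^\beta).$$

**The constants.** Let $a,b$ be twice continuously differentiable and $\beta=1$, so that $\omega h^\beta=o(h^2)$.

For $p=1$, the function $h^{-2}(\bar b-b)$ is bounded and converges to $\mu_2b''/2$ on $(0,1)$. Dominated convergence gives $\kappa_1$.

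For $p=0$ and $d(x)\ge2h$, Taylor expansion gives

$$\bar b(x)-b(x)=\mu_2h^2b'(x)\frac{y'(x)}{y(x)}+O(h^2),\qquad \frac{y'(x)}{y(x)}=\frac1x-\frac1{1-x}+O(1).$$

The boundary zones contribute $O(h^2)$ to the integral. Hence

$$\int\varphi_b(\bar b-b)=-\mu_2[\varphi_bb']_0^1\,h^2\log(1/h)+O(h^2),$$

and likewise for $a$. This gives $\kappa_0$. ∎

### A.4 The lower bound in Proposition 5.1

We perturb the frequency and the size of claims together, in a way that preserves [CLM1] and [CLM2].

**The perturbation.** Let $\gamma=1/(2\beta+2)$ and fix $0<\gamma'<\gamma$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. For $s=(s_1,s_2)\in\mathbb R^2$ put

$$q_\gamma(x)=\frac{\chi(n^\gamma x)\{1-\chi(4x)\}}x,\qquad q=s_1q_{\gamma'}+s_2(q_\gamma-q_{\gamma'}),$$

$$g_0(x)=\frac{\theta b(0)\,q(x)}{f(0,0)\sqrt{n\log n}},\qquad g_1(t)=\frac{\theta a(1)\,q(1-t)}{f(1,1)\sqrt{n\log n}}.$$

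The $j$-th derivative of $q_\gamma$ is $O(n^{\gamma(j+1)})$. By interpolation, $\|q_\gamma\|_{C^\beta}\lesssim n^{\gamma(\beta+1)}=n^{1/2}$. Thus $g_0,g_1\to0$ in $C^\beta$, and their suprema are $O(n^{\gamma-1/2})$.

Let $\tilde Z=Z/\{m_1(T)m_2(X)\}$. Let $c_0$ and $c_1$ be its conditional second moments at $(0,0)$ and $(1,1)$. Since $m_1m_2f=\theta ab$,

$$\sigma^2=\frac{c_0\theta^2b(0)^2}{f(0,0)}+\frac{c_1\theta^2a(1)^2}{f(1,1)}.\tag{12}$$

Put $\tilde Z_n=\min(\tilde Z,\log n)$ and

$$\zeta=\frac{\tilde Z_n-E[\tilde Z_n\mid T,X]}{\operatorname{Cov}(\tilde Z_n,\tilde Z\mid T,X)}.$$

By [M3], the denominator converges uniformly to $\operatorname{Var}(\tilde Z\mid T,X)$, which is continuous and bounded away from zero. Hence $|\zeta|\lesssim\log n$, and

$$E[\zeta\mid T,X]=0,\qquad E[\zeta\tilde Z\mid T,X]=1,\qquad E[\zeta^2\mid T,X]\to\frac1{\operatorname{Var}(\tilde Z\mid T,X)}\quad\text{uniformly}.$$

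Define $P_{n,s}$ by a density with respect to $P$ proportional to

$$\rho=(1+g_0)(1+g_1)+\big\{(1+c_0g_0)(1+c_1g_1)-(1+g_0)(1+g_1)\big\}\zeta .$$

The function $\rho$ is continuous and tends to one uniformly. Moreover,

$$E[\rho\mid T,X]=(1+g_0)(1+g_1),\qquad E[\rho\tilde Z\mid T,X]=(1+c_0g_0)(1+c_1g_1).$$

Both expressions factorize, so $P_{n,s}$ satisfies [CLM1] and [CLM2]. Its four component functions converge to those of $P$ in $C^\beta$, and its conditional moments converge uniformly. Thus $P_{n,s}\in\mathcal N_\beta(P,\eta)$ for every $\eta>0$ and all large $n$.

**The likelihood.** On the triangle, $g_0(x)g_1(t)=0$. There we have

$$D:=\rho-1=g_0\{1+(c_0-1)\zeta\}+g_1\{1+(c_1-1)\zeta\}.$$

The likelihood ratio of one observation is $(1+D_i)/(1+E[D_1])$, and $E[D_1]=O\{(n\log n)^{-1/2}\}$.

The conditional second moment of $1+(c_0-1)\zeta$ converges uniformly to a continuous function. Its value at $(0,0)$ is $1+(c_0-1)^2/(c_0-1)=c_0$. The other corner is analogous. Also,

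$$\frac1{\log n}\int_0^1xq(x)^2\,\mathrm dx\to\gamma's_1^2+(\gamma-\gamma')s_2^2,\qquad \frac1{\log n}\int_0^1q(x)\,\mathrm dx\to\gamma's_1+(\gamma-\gamma')s_2 .$$

Any interval bounded away from zero contributes nothing to these limits. By (12),

$$nE[D_1^2]\to s^\top Js,\qquad J=\sigma^2\operatorname{diag}(\gamma',\gamma-\gamma').$$

Since $\sup|D|\to0$, Taylor expansion and Lindeberg's theorem show that under $P$ the log-likelihood ratio of the sample is

$$\sum_i(D_i-E[D_1])-\tfrac12s^\top Js+o_p(1)=s^\top\Xi_n-\tfrac12s^\top Js+o_p(1),\qquad \Xi_n\to N(0,J).\tag{13}$$

**The parameter.** Under $P_{n,s}$,

$$\theta_{n,s}=\frac{E[Z\rho]}{E[\rho I(T\le X)]}=\theta\,\frac{(1+c_0\int g_0b)(1+c_1\int g_1a)}{1+E[D_1]}.$$

Using (12) again, we get

$$\sqrt{n/\log n}\,(\theta_{n,s}-\theta)\to\sigma^2\{\gamma's_1+(\gamma-\gamma')s_2\}=(1,1)Js.\tag{14}$$

We now use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that (13) holds and that the rescaled parameter converges to $c^\top s$. The theorem states that, for any sequence of estimators, the supremum over finite sets $F\subset\mathbb R^2$ of the lower limit of the maximal risk over $s\in F$ is at least

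$$E\,\ell\{(c^\top J^{-1}c)^{1/2}\xi\}.$$

By (14), here $c^\top J^{-1}c=\sigma^2\gamma$.

Apply the theorem to $\min(\ell,M)$. This loss is bounded and uniformly continuous, so the last term of (1) can be ignored. Letting $M\to\infty$ gives the lower bound. ∎

### A.5 The upper bound in Proposition 5.1

For the stated $h$,

$$h^{\beta+1}\log(1/h)=o(n^{-1/2}),\qquad \frac{\log(1/h)}{\log n}\to\frac1{2\beta+2}.$$

By Propositions 2.1, 3.1 and 4.1, the normalized error $L_n=(\hat r-r_n)/(n\log n)^{1/2}$ converges to $N\{0,\sigma^2/(2\beta+2)\}$ locally uniformly. Choosing nearly least favourable laws along a diagonal sequence proves the upper bound for bounded $\ell$.

For unbounded $\ell$ we use the interval intersection device of Devroye et al. (2016). Local uniformity provides $\eta_0,n_0,C_0$ such that

$$P'\{|\hat\theta-\theta|>C_0(\log n/n)^{1/2}\}\le1/4$$

for all $n\ge n_0$ and $P'\in\mathcal N_\beta(P,\eta_0)$. We take $\eta_0$ small enough that $\theta$ is bounded on this neighbourhood.

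For each $k\le\sqrt n$, split the sample into $k$ blocks of size $\lfloor n/k\rfloor$. Let $I_k$ be the closed interval of radius $C_0(2k\log n/n)^{1/2}$ around the median of the block estimates. By Hoeffding's inequality, $I_k$ misses $\theta$ with probability at most $e^{-k/8}$.

Take the smallest $k$ for which $\bigcap_{k\le l\le\sqrt n}I_l$ is non-empty. Let $\tilde\theta$ be the midpoint of this intersection, projected onto a fixed compact interval containing all possible values of $\theta$. Then, for every $k\le\sqrt n$,

$$P'\{|\tilde\theta-\theta|>2C_0(2k\log n/n)^{1/2}\}\le9e^{-k/8}.$$

By (1), the normalized error $\tilde L_n$ of the associated reserve $\tilde r$ has a uniformly bounded fourth moment.

Now clip $\hat r$ to the interval $\tilde r\pm M(n\log n)^{1/2}$. For fixed $M$, the loss of the clipped estimator is uniformly integrable. Its error lies between $L_n$ and $\tilde L_n$, and equals $L_n$ if $|L_n-\tilde L_n|\le M$. Along any subsequence on which $(L_n,\tilde L_n)$ converges in law to $(L,\tilde L)$, the limiting risk is thus at most

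$$E\,\ell(L)+CE\big[(1+L^2+\tilde L^2)I(|L-\tilde L|>M)\big]=E\,\ell(L)+O(M^{-2}).$$

The last bound is uniform, by the Cauchy–Schwarz inequality and the fourth moment bounds. Let $M\to\infty$. ∎

### A.6 Proof of Proposition 5.2

Use the construction of A.4 with $\gamma'=1/(2\beta'+2)$, and write $\tau=Js$. If $s_2=0$, then $P_{n,s}$ eventually belongs to every $\mathcal N_{\beta'}(P,\eta)$.

By the hypothesis and (1), the pair $(\sqrt{n/\log n}\,(\hat\theta-\theta),\Xi_n)$ is tight under $P$, where $\theta$ is the value at $P$. From any subsequence, extract a further one on which the pair converges in law.

By (13) and Le Cam's third lemma, the pair then converges under every $P_{n,s}$ to a limit $(L,\Xi)$. Here $\Xi\sim N(\tau,J)$, and the conditional law of $L$ given $\Xi$ does not depend on $s$. The hypothesis, (14) and Fatou's lemma give

$$E_\tau(L-\tau_1)^2\le\sigma^2\gamma'=\operatorname{Var}\Xi_1\qquad\text{whenever }\tau_2=0.$$

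In this submodel $\Xi_1$ is sufficient, and it is an admissible estimator of the normal mean $\tau_1$. Strict convexity of the loss therefore gives first $E[L\mid\Xi_1]=\Xi_1$ and then $L=\Xi_1$ almost surely. The limit laws are mutually absolutely continuous, so this identity holds for every $\tau$.

Now take $\tau=(0,\tau_2)$. The laws $P_{n,s}$ eventually belong to $\mathcal N_\beta(P,\eta)$. By (1), (14) and Fatou's lemma, the lower limit of the risk along our subsequence is at least

$$E_\tau(\Xi_1-\tau_2)^2=\sigma^2\gamma'+\tau_2^2 .$$

Since $\tau_2$ and the original subsequence were arbitrary, $\mathcal R_{n,\beta,\eta}(\hat r)\to\infty$. ∎
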